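# Tight Entropy Bounds on the Memory of Time-Varying Policies Under a Survival-Weighted Risk Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cone-Constrained Policy Optimization (CCPO) brings a survival-weighted risk, the Constraint Aggregation Function (CAF), within $\epsilon_{\rm risk}$ of its minimum, but certifies only stationarity for the return. We ask how close a policy can come to the best return in this risk region. Stationary policies can lose almost all of it. For finite Markov decision processes, we show that some time-varying policy with $K$ memory states stays in the region and loses only $O(H\min\{1/K,L/K^2\})$ in normalized return. Here $L=\log(1+1/\epsilon_{\rm risk})$, and $H\ge1$ bounds the entropy of the initial state plus the discounted entropy of the transitions. The horizon and the number of states do not otherwise enter. With random transitions, the bound is tight up to a constant whenever $\epsilon_{\rm risk}\le e^{-4}$ and $K\ge H\log^3(2H)$. With deterministic dynamics, the worst-case loss is $\Theta(H/K)$ when $K$ is large in terms of $H$ and $\epsilon_{\rm risk}$ is small in terms of both.

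## I. Introduction

Safe reinforcement learning seeks high return under a limit on risk. When risk is an expected discounted cost, stationary policies attain every achievable pair of return and risk [2]. Restricting the search to them then costs nothing.

Hao, Liu, and Xu [1] replace the expected cost by the CAF, which attenuates each violation according to the violations before it. Their algorithm, CCPO, optimizes stationary policies in a deterministic Markov decision process (MDP). Under smoothness and gradient domination, their Theorem 3 gives near-minimal risk and first-order stationarity. The natural strengthening would replace stationarity by near-optimal return within the risk region.

The obstacle lies in the policy class. Survival weights multiply the risk but not the reward, so the exchange rate between the two depends on the past. Because the CAF grades violations, this rate can take arbitrarily many values. This paper determines how much memory a policy needs to follow it.

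### A. Related Work

The need for history is known qualitatively. For a joint chance constraint over a finite horizon, one bit recording past failure suffices, together with time dependence and an initial randomization [3]. With several constant discount factors, stationary policies fail but time-varying Markov policies suffice [4]. Pitis [5] treats state-dependent discounts by adding a real-valued weight to the state. History dependence also arises under subprocess constraints [6] and general risk constraints [7]. Exponential survival weights are compared with additive costs in [8].

A standard route to finite memory is to carry a promised continuation value [9] and round it to a grid, as in [10]. A bounded convex curve has a $K$-point approximation with Hausdorff error of order $K^{-2}$ (see, e.g., [11]). The usual analysis pays the rounding error at every step, so the grid must grow with the horizon. Bounded memory has also been studied for finite-horizon objectives [12], multi-objective verification [13], and partially observed control [14].

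Closest to our work are [3], [5], and [10]. We use their ideas of state augmentation and promised values, but charge rounding errors to entropy instead of time. This accounting resembles the classical union-by-size argument. Our lower bounds decompose time dyadically, a device familiar from data-structure lower bounds [15]. To our knowledge, the entropy bound and both matching constructions are new.

### B. Summary of Results

First, we show that the guarantee of [1] cannot be strengthened to near-optimal return by any method that outputs a stationary policy. For long horizons and small tolerances, a two-state example gives a loss close to one (Proposition 1).

Second, we construct time-varying policies with $K$ memory states that meet the risk constraint exactly and lose $O(H\min\{1/K,L/K^2\})$ in any finite MDP of entropy at most $H$ (Theorem 1). With deterministic dynamics and $N$ initial states, the horizon factor of stepwise rounding is thus replaced by $\log(2N)$.

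Third, we prove a matching lower bound with random transitions, for $\epsilon_{\rm risk}\le e^{-4}$ and $K\ge H\log^3(2H)$ (Theorem 2). For these tolerances, a loss $\epsilon$ that is small in terms of $H$ requires
$$\Theta\big(\min\{H/\epsilon,\ \sqrt{LH/\epsilon}\}\big)$$
memory states in the worst case.

Finally, we show that the entropy factor is necessary even for deterministic dynamics, when $K$ is large and the tolerance is sufficiently small (Theorem 3). At a fixed tolerance, our deterministic bounds match only up to that factor.

Section II states the problem. Section III develops the construction, Section IV gives the lower bounds, and Section V concludes.

## II. Safe Reinforcement Learning and Policy Memory

### A. Preliminaries: Notation, Risk, and Problem Setup

Let $\mathcal M=(\mathcal X,\mathcal U,P,r,s,\gamma,\rho_0)$ have finite state and action sets, rewards in $[0,1]$, and an unsafety signal $s:\mathcal X\to[0,1)$. Every such $s$ arises from one constraint function in the construction of [1]. The dynamics are *deterministic*, as in [1], if every $P(\cdot\mid x,u)$ is a point mass. Logarithms are natural, and $c,C$ denote positive absolute constants.

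With survival weights $w_t\triangleq\prod_{j<t}(1-s(x_j))$, the normalized return and the policy-level CAF are
$$J(\pi)\triangleq(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(x_t,u_t),\qquad \mathcal R(\pi)\triangleq\mathbb E\sum_{t\ge0}\gamma^t w_t s(x_t).$$
Both lie in $[0,1]$. Since $w_ts(x_t)=w_t-w_{t+1}$,
$$1-\mathcal R(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t w_{t+1}.\tag{1}$$

The Bellman optimality operator of the CAF is a $\gamma$-contraction. Hence one deterministic stationary policy attains the minimal CAF $F^\star(x)$ from every state. Let $\mathcal R^\star$ be its risk.

For $\epsilon_{\rm risk}\in(0,1]$, the *risk region* consists of the policies with $\mathcal R\le\mathcal R^\star+\epsilon_{\rm risk}$. Measuring the tolerance from the best policy in a parametric class, as [1] does, amounts to enlarging $\epsilon_{\rm risk}$. Let $J^\star$ be the largest return in the region over all randomized history-dependent policies.

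**Definition 1 (Controller and return loss).** A *$K$-state controller* has memory $m_t\in\{1,\dots,K\}$. Using fresh randomness each time, it draws

- $m_0$ given $x_0$;
- $u_t$ given $(t,x_t,m_t)$;
- $m_{t+1}$ given $(t,x_t,m_t,u_t,x_{t+1})$.

The *return loss* $\Gamma_K$ is $J^\star$ minus the supremum of $J$ over $K$-state controllers in the risk region.

The time index is free and is not counted as memory. Lower bounds on $\Gamma_K$ therefore also cover time-invariant controllers.

**Definition 2 (Entropy of an MDP).** With $\operatorname{Ent}$ denoting Shannon entropy,
$$\mathcal H(\mathcal M)\triangleq\operatorname{Ent}(\rho_0)+\sup_\pi\mathbb E\sum_{t\ge0}\gamma^{t+1}\operatorname{Ent}\big(P(\cdot\mid x_t,u_t)\big).$$

For deterministic dynamics, $\mathcal H(\mathcal M)=\operatorname{Ent}(\rho_0)$. Throughout, we write
$$L\triangleq\log(1+1/\epsilon_{\rm risk}),\qquad \delta_K\triangleq\min\{1/K,\ L/K^2\}.$$

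### B. The Limit of Stationary Policies

The following example quantifies, for the CAF, the time inconsistency described in [4], [5].

**Proposition 1 (Stationary policies can lose almost all return).** Let $\gamma\in(0,1)$ and $0<\epsilon_{\rm risk}\le\gamma^2(1-\gamma)^7$. There is a two-state deterministic MDP with $\mathcal H(\mathcal M)=0$ and $J^\star\ge\gamma^2$ in which every stationary policy in the risk region has $J\le1-\gamma$.

*Proof.* The initial state has reward $0$ and $1-s=b\triangleq(1-\gamma)^2$. There the agent either waits or moves to an absorbing state with reward $1$. Waiting forever has risk $F_0=(1-b)/(1-\gamma b)<1-(1-\gamma)^3$.

An absorbing state has CAF $s/(1-\gamma(1-s))$, which takes every value in $[0,1)$. Give ours the value $F_0+A$, where $A=\epsilon_{\rm risk}/(\gamma b)^2\le(1-\gamma)^3$. If $T$ is the time of arrival there, then
$$J=\mathbb E\gamma^T,\qquad \mathcal R=F_0+A\,\mathbb E(\gamma b)^T.$$
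Thus $\mathcal R^\star=F_0$, and $T\equiv2$ lies in the risk region. A stationary policy in the region that moves with probability $p$ has $p\gamma b\le(\gamma b)^2$. Hence $J\le p/(1-\gamma)\le1-\gamma$. ∎

**Remark 1.** A large loss requires substantial unavoidable or permitted risk. Let $\tilde J$ be the return with each reward multiplied by $w_t$. By (1), $J-\mathcal R\le\tilde J\le J$. The pair $(\tilde J,\mathcal R)$ is linear in the discounted occupancy measure of the MDP that terminates at $x$ with probability $s(x)$. Every such measure is produced by a stationary policy [2, Ch. 3]. The best stationary policy in the region therefore loses at most $\mathcal R^\star+\epsilon_{\rm risk}$.

## III. Entropy-Guided Plan Compression

This section runs an optimal policy forward in time and merges the continuation plans that meet at a state. Each merger loses some return but also lowers entropy. Only the initial draw and the random transitions supply entropy, which limits the total loss.

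### A. Plans and Promised Values

A *plan* at $x$ is a deterministic history-dependent policy started at $x$. It has a return $J$ and a CAF value $F$.

**Definition 3 (Atom).** An *atom* consists of a state $x$, a multiplier $\lambda\in[0,1/\epsilon_{\rm risk}]$, and a plan that maximizes $J-\lambda F$ among the plans at $x$.

**Lemma 1 (Structure of atoms).**

1. The value $J^\star$ is attained in the risk region by drawing $x_0\sim\rho_0$ and then one of at most two atoms at $x_0$.
2. If an atom at $x$ reaches $y$ in one step with positive probability, its continuation is an atom at $y$ with multiplier $\lambda(1-s(x))$.
3. Any two atoms $a,b$ at one state satisfy
$$\lambda_b(F_b-F_a)\le J_b-J_a\le\lambda_a(F_b-F_a).\tag{2}$$
Finitely many atoms at one state can therefore be ordered so that $J$ and $F$ are nondecreasing and $\lambda$ is nonincreasing.

*Proof.* The deterministic policies form a compact product space on which $(J,\mathcal R)$ is continuous. Randomized policies are mixtures of them, so the achievable pairs form the convex hull of a compact set.

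Since $\epsilon_{\rm risk}>0$, Slater's condition gives a multiplier $\lambda_0\ge0$ such that an optimal pair maximizes $J-\lambda_0\mathcal R$. If $\lambda_0>0$, the constraint is tight, and comparison with a risk minimizer gives $\lambda_0\epsilon_{\rm risk}\le1$. The maximizing pairs form a point or a segment, whose endpoints come from deterministic policies. Each of these policies maximizes $J-\lambda_0F$ from every state in the support of $\rho_0$. This proves item 1.

A plan with first action $u$ and continuation values $(J_y,F_y)$ satisfies
$$\begin{aligned}J&=(1-\gamma)r(x,u)+\gamma\sum_yP(y\mid x,u)J_y,\\ F&=s(x)+\gamma(1-s(x))\sum_yP(y\mid x,u)F_y.\end{aligned}\tag{3}$$
Improving a continuation would improve the plan, which proves item 2. The inequalities in (2) express the optimality of $b$ and of $a$. Sorting by $F$, with ties broken by decreasing $\lambda$, gives the order. ∎

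### B. Compression at a Single State

For a sub-probability measure $\nu$ with masses $p_a$ on finitely many atoms, let
$$\Phi(\nu)\triangleq\sum_ap_a\log(1/p_a),\qquad J(\nu)\triangleq\sum_ap_aJ_a.$$
Mass may also be *retired*. It then follows the risk-minimizing stationary policy, has promised risk $F^\star(x)$, and contributes to neither sum.

**Lemma 2 (Entropy pays for compression).** Let $K\ge4$, and let $\nu$ be supported at one state. There is a Markov kernel from its atoms to its atoms or to retirement, with unretired image $\nu'$, such that:

1. $\nu'$ has at most $K-1$ atoms;
2. from each atom, the expected promised risk does not increase;
3. $J(\nu)-J(\nu')\le2700\,\delta_K\,[\Phi(\nu)-\Phi(\nu')]$.

The proof is given in Appendix A. Unlike rounding to a fixed grid, the kernel depends on the masses. A heavy atom is moved only if the resulting drop in entropy covers the loss.

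### C. The Compressed Controller

**Algorithm 1.**

1. Let $\tilde\nu_0$ be the law of the initial atom in Lemma 1.
2. At time $t$, apply Lemma 2 to $\tilde\nu_t$ at each state separately, obtaining $\nu_t$.
3. Let each atom of $\nu_t$ play its first action. Let $\tilde\nu_{t+1}$ be the resulting measure on continuation atoms, and return to step 2.

The controller stores the index of its atom among the atoms of $\nu_t$ at $x_t$, or the value $K$ if it has retired. After a transition, it forms the continuation atom and samples from the kernel at the new state. It is thus a $K$-state controller.

**Theorem 1 (Entropy upper bound).** For every finite MDP, every $\epsilon_{\rm risk}\in(0,1]$, and every $K\ge1$,
$$\Gamma_K\le2700\,\big(\mathcal H(\mathcal M)+\log2\big)\min\Big\{\frac1K,\frac L{K^2}\Big\}.$$

Appendix B provides the proof. The theorem concerns the existence of a controller and makes no claim about the cost of computing or learning it.

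## IV. Lower Bounds for Finite-Memory Policies

The following bounds hold for all $K$-state controllers, including those designed with full knowledge of the model. They apply to every policy parametrization and every update rule.

Both constructions use the same decomposition of time. Let $v(t)$ be the exponent of the largest power of two dividing $t\ge1$. Write $t=2^{j_1}+\dots+2^{j_k}$ with $j_1>\dots>j_k$, and let $0=t_0<\dots<t_k=t$ be the partial sums. The intervals $[t_{i-1},t_i)$ are the *blocks of $t$*, and $t=0$ has none. A block $[t',t'')$ of length $2^j$ satisfies
$$2^{j+1}\mid t',\qquad v(t'')=j,\qquad v(l)<j\ \ (t'<l<t''),\qquad t''\le t<t''+2^j.\tag{4}$$

### A. Random Transitions

The first construction makes the controller track a sum of violations. If all violations were small, it could cluster its memory states and move the clusters with time. We therefore insert violations at every scale, with large ones so infrequent that the average entropy per step is bounded.

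Set $\omega_j\triangleq2^j(j+1)(j+2)$, so that $\sum_{j\ge0}2^j/\omega_j=1$. Let $\xi_0$ be uniform on $\{0,\dots,2K-1\}$. For $1\le t<n$, let $\xi_t$ be uniform on $\{0,\dots,\omega_{v(t)}-1\}$.

**Lemma 3 (Tracking errors accumulate).** Let $(\mathcal F_t)$ be a filtration in which $\xi_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Let $z_0=0$, and let each $z_t$ be $\mathcal F_t$-measurable and take at most $K$ real values. Then $d_t\triangleq z_{t+1}-z_t-\xi_t$ satisfies
$$D\triangleq\sum_{t<n}\mathbb E|d_t|\ge n/4.$$

*Proof.* We have $\int_0^1|\lfloor a+y\rfloor-\lfloor b+y\rfloor|\,dy=|a-b|$. Replacing $z_t$ by $\lfloor z_t+y\rfloor$ and averaging over $y$ thus reduces the claim to integer values.

Fix $t$, and let $Z$ be the set of values of $z_{t+1}$. With $t_0,\dots,t_k$ as above, define
$$Y_i\triangleq z_{t_i}+\xi_{t_i}+\dots+\xi_t.$$
The event $d_t=0$ implies $Y_k\in Z$. Since $Y_0$ contains the independent summand $\xi_0$, we have $\Pr(Y_0\in Z)\le1/2$.

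Given $\mathcal F_{t_i}$, both $Y_{i-1}$ and $Y_i$ are constant shifts of $\xi_{t_i}+\dots+\xi_t$. The shifts differ by the sum of $d_l$ over the $i$th block. Shifting the uniform variable $\xi_{t_i}$ by an integer $a$ changes its law by at most $|a|/\omega_{j_i}$ in total variation. Therefore
$$\Pr(d_t=0)\le\frac12+\sum_{i=1}^k\frac1{\omega_{j_i}}\sum_{l=t_{i-1}}^{t_i-1}\mathbb E|d_l|.$$
By (4), a given $l$ lies in a block of length $2^j$ for at most $2^j$ values of $t$. Summing over $t$ and using $\Pr(d_t\ne0)\le\mathbb E|d_t|$ gives $n-D\le n/2+D$. ∎

**Theorem 2 (Matching lower bound).** Let $H\ge1$, $0<\epsilon_{\rm risk}\le e^{-4}$, and $K\ge H\log^3(2H)$. There is a finite MDP with $\mathcal H(\mathcal M)\le H$ and $1/(1-\gamma)=O(H+\log K)$ for which
$$\Gamma_K\ge cH\min\Big\{\frac1K,\frac L{K^2}\Big\}.$$

The proof is given in Appendix C.

**Corollary 1 (Memory complexity).** Let $H\ge1$, $0<\epsilon_{\rm risk}\le e^{-4}$, and $0<\epsilon\le c/(H\log^6(2H))$. The least $K$ for which $\Gamma_K\le\epsilon$ in every finite MDP of entropy at most $H$ is $\Theta(\min\{H/\epsilon,\sqrt{LH/\epsilon}\})$.

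*Proof.* Solve the bounds of Theorems 1 and 2 for $K$. The restriction on $\epsilon$ makes the displayed minimum a sufficiently large multiple of $H\log^3(2H)$ for Theorem 2 to apply. ∎

### B. Deterministic Dynamics

One might try to store all the $\xi_t$ in the initial state. This fails, because the controller could then add them in advance and round only once. Our second construction instead uses the stored values to overwrite digits of the quantity being tracked.

**Theorem 3 (Lower bounds for deterministic dynamics).**

(a) For every $K\ge1$ and $0<\epsilon_{\rm risk}\le e^{-4}$, some finite deterministic MDP with $2K+1$ initial states has $\Gamma_K\ge c\min\{1/K,L/K^2\}$.

(b) Let $H\ge1$ and $K\ge\exp(C\log^2(2H))$. For every $\epsilon_{\rm risk}>0$ that is sufficiently small in terms of $H$ and $K$, some finite deterministic MDP with $\operatorname{Ent}(\rho_0)\le H$ has $\Gamma_K\ge cH/K$.

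Part (a) is proved in Appendix C and part (b) in Appendix D. With Theorem 1, part (b) shows that the worst loss over deterministic MDPs and all tolerances is $\Theta(H/K)$ in the stated range of $K$. The tolerance it uses is at least doubly exponentially small in $H$.

## V. Conclusion

The stationarity guarantee of CCPO cannot be upgraded to near-optimal return while the policy remains stationary. Time-varying policies with finite memory close the gap, at a rate set by the entropy of the environment. This rate is optimal for random transitions in the range of Theorem 2, and for deterministic dynamics in the range of Theorem 3(b).

Two cases remain unsettled. We do not know whether deterministic dynamics require the entropy factor at a fixed tolerance. We also do not determine the loss when $K<H\log^3(2H)$.

## Appendix A: Proof of Lemma 2

We apply a sequence of moves to the atoms, ordered as in Lemma 1. Each move removes one atom and satisfies items 2 and 3 of Lemma 2. The sequence therefore terminates, and the required kernel is the composition of the moves.

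*Step 1: Treat $K<30L$ by one-sided moves.* Let $\eta=5/K$, so that $\eta\le150\,\delta_K$. We allow two moves.

- Retire an atom whose mass $p$ satisfies $\log(1/p)\ge1/\eta$. This loses at most $p\le\eta p\log(1/p)$ in return.
- Merge an atom $b$ into its predecessor $a$ if $J_b-J_a\le\eta\log(1+p_a/p_b)$. This lowers $\Phi$ by at least $p_b\log(1+p_a/p_b)$.

Neither move increases the promised risk. Each loses at most $\eta$ times the decrease of $\Phi$.

Suppose $k\ge2$ atoms remain when no move applies. Their masses lie in $(e^{-1/\eta},1]$. Using $1+y\ge2\sqrt y$,
$$1\ge J_k-J_1\ge\eta\sum_{i<k}\log\Big(1+\frac{p_i}{p_{i+1}}\Big)\ge\eta(k-1)\log2+\frac\eta2\log\frac{p_1}{p_k}.$$
The last term is at least $-1/2$. Hence $k\le1+0.44K\le K-1$.

*Step 2: For $K\ge30L$, bound the loss of a split.* Assign each atom the coordinate
$$J+F-L^{-1}\log(1+\lambda)\in[-1,2].$$
Each of its three terms is nondecreasing along the order. Divide $[-1,2]$ into $\lfloor(K-1)/5\rfloor$ equal cells. Their width satisfies $h\le30/K\le1/L$.

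Take three atoms $a,e,b$ in one cell, in this order, and let $p$ be the mass of $e$. Choose $\theta\in[0,1]$ with $F_e=\theta F_a+(1-\theta)F_b$. A *split* sends $e$ to $a$ with probability $\theta$ and to $b$ otherwise. It preserves the expected promised risk. By (2), it loses
$$p\big[\theta(J_e-J_a)-(1-\theta)(J_b-J_e)\big]\le p\,\theta(1-\theta)(\lambda_a-\lambda_b)(F_b-F_a).$$
Since $a$ and $b$ share a cell,
$$(1+\lambda_b)(F_b-F_a)\le(F_b-F_a)+(J_b-J_a)\le h,\qquad \frac{\lambda_a-\lambda_b}{1+\lambda_b}\le e^{Lh}-1\le2Lh.$$
The loss is therefore at most $2Lh^2p\,\theta(1-\theta)$.

*Step 3: Identify splits that lower entropy.* Let $\varphi(y)=y\log y$. A split lowers $\Phi$ by
$$[\varphi(p_a+\theta p)-\varphi(p_a)]+[\varphi(p_b+(1-\theta)p)-\varphi(p_b)]-\varphi(p).$$
By convexity, $\varphi(q+y)-\varphi(q)$ is at least $y(1+\log q)$ and at least $\varphi(y)$. We allow a split in two cases.

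(i) One outer atom has mass at least $2p$. By symmetry, suppose it is $a$. The decrease is at least
$$p[\theta+\theta\log2+(1-\theta)\log(1-\theta)]\ge p\,\theta\log2.$$

(ii) Both outer atoms have mass at least $p/2$. The decrease is at least $p(1-\log2)$.

In both cases the decrease is at least $p\,\theta(1-\theta)\log2$. The loss is thus at most $3Lh^2\le2700\,\delta_K$ times the decrease.

*Step 4: Count the remaining atoms.* Suppose a cell holds six or more atoms. Its heaviest atom $a$ has three further atoms $e_1,e_2,e_3$ on one side, listed outward from $a$. If $e_1$ or $e_2$ has mass at most $p_a/2$, case (i) splits it between $a$ and $e_3$. Otherwise, case (ii) splits $e_1$ between $a$ and $e_2$. At termination each cell holds at most five atoms, so at most $K-1$ remain. ∎

## Appendix B: Proof of Theorem 1

For $K\le3$, the claimed bound exceeds one. For $K\ge4$, let $\pi$ be the controller of Algorithm 1.

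*Step 1: Verify the risk constraint.* Let $F_t$ be the promised risk after compression at time $t$, with $F_t=F^\star(x_t)$ after retirement. By (3) and item 2 of Lemma 2,
$$F_t\ge s(x_t)+\gamma(1-s(x_t))\,\mathbb E[F_{t+1}\mid\text{history up to time }t].$$
Multiply by $\gamma^tw_t$, take expectations, and sum over $t$. The sum telescopes to
$$\mathcal R(\pi)\le\mathbb EF_0\le\mathcal R^\star+\epsilon_{\rm risk}.$$

*Step 2: Express the loss through entropy.* We have $J(\tilde\nu_0)=J^\star$. Since rewards are nonnegative, (3) gives
$$J(\nu_t)\le(1-\gamma)\,\mathbb E\,r(x_t,u_t)+\gamma J(\tilde\nu_{t+1}).$$
Summing with weights $\gamma^t$ and applying item 3 of Lemma 2 yields
$$J^\star-J(\pi)\le\sum_t\gamma^t[J(\tilde\nu_t)-J(\nu_t)]\le2700\,\delta_K\sum_t\gamma^t[\Phi(\tilde\nu_t)-\Phi(\nu_t)].$$

*Step 3: Bound the entropy supplied.* Initially, $\Phi(\tilde\nu_0)\le\operatorname{Ent}(\rho_0)+\log2$. Dividing a mass $p$ according to $P(\cdot\mid x,u)$ raises $\Phi$ by $p\operatorname{Ent}(P(\cdot\mid x,u))$. Identifying equal atoms can only lower it. Thus
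$$\Phi(\tilde\nu_{t+1})\le\Phi(\nu_t)+\mathbb E\operatorname{Ent}(P(\cdot\mid x_t,u_t)).$$
Substitute this into any partial sum of the last series in Step 2. Each $\Phi(\nu_t)\ge0$ then has a negative coefficient and can be dropped. The remaining terms total at most $\mathcal H(\mathcal M)+\log2$. ∎

## Appendix C: Proof of Theorems 2 and 3(a)

The construction has a length $n\ge1$ and an entry probability $\beta\in(0,1/2]$, both chosen in Step 4.

*Step 1: Construct the MDP.* Take the variables $\xi_t$ of Lemma 3, and set
$$M=2K+\sum_{t=1}^{n-1}\omega_{v(t)},\qquad \Lambda=\log(1/\epsilon_{\rm risk})\ge4,\qquad \sigma=\frac\Lambda M,\qquad \gamma=1-\frac1{2n}.$$
Then $\gamma\ge1/2$ and $\gamma^{2n}\ge1/4$. Rewards and unsafety values are zero unless specified.

With probability $\beta$, the process enters the *main branch*. Regardless of the actions, it visits
$$(0,\xi_0),\ o_1,\ (1,\xi_1),\ o_2,\ \dots,\ (n-1,\xi_{n-1}),\ o_n,$$
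where each $\xi_t$ is drawn independently on arrival. The state $(t,\xi)$ has $1-s=e^{-\sigma\xi}$. At $o_n$, the action $u\in\{0,\dots,M\}$ leads to an absorbing state with reward $u/M$ and CAF value $\epsilon_{\rm risk}(e^{\sigma u}-1)<1$.

With probability $1-\beta$, the process starts at a *side state*. There, action $0$ leads to a safe absorbing state without reward. Every other action leads to an absorbing state with reward $4/\Lambda$ and CAF value $4\epsilon_{\rm risk}$.

*Step 2: Reduce the loss to an estimation error.* From now on, expectations are conditional on the main branch. Let $S_t=\xi_0+\dots+\xi_{t-1}$ and $W_t=e^{-\sigma S_t}$. Always playing $0$ minimizes risk. Every policy satisfies
$$J-\frac{\mathcal R-\mathcal R^\star}{\Lambda\epsilon_{\rm risk}}=\frac{\beta\gamma^{2n}}\Lambda\,\mathbb E\big[\sigma u-W_n(e^{\sigma u}-1)\big],\tag{5}$$
because the two contributions of the side state cancel.

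The choice $u=S_n$ adds at most $\epsilon_{\rm risk}$ to the minimal risk. Randomizing at the side state can add any amount in $[0,\epsilon_{\rm risk}]$. Hence some policy with $u=S_n$ has risk exactly $\mathcal R^\star+\epsilon_{\rm risk}$. Comparing it through (5) with a $K$-state controller $\pi$ in the risk region gives
$$J^\star-J(\pi)\ge\frac{\beta\gamma^{2n}}\Lambda\,\mathbb E\big[\sigma S_n-1-\sigma u+W_ne^{\sigma u}\big].$$

Let $\mu_t$ be the memory of $\pi$ at $o_t$. Define $z_0=0$ and $e^{-\sigma z_t}=\mathbb E[W_t\mid\mu_t]$, so that $z_t$ takes at most $K$ values. Given $\mu_n$, the action $u$ is independent of $W_n$. Using $e^{\sigma(u-z_n)}\ge1+\sigma(u-z_n)$, we obtain
$$J^\star-J(\pi)\ge\frac{\beta\gamma^{2n}}\Lambda\,\sigma\,\mathbb E[S_n-z_n].\tag{6}$$

*Step 3: Accumulate the tracking errors.* Let $d_t=z_{t+1}-z_t-\xi_t$, and take $\mu_0$ to be constant. Given $\mu_t$, the pair $(\xi_t,\mu_{t+1})$ is independent of $W_t$. Therefore
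$$\mathbb E[e^{-\sigma(z_t+\xi_t)}\mid\mu_{t+1}]=\mathbb E[W_{t+1}\mid\mu_{t+1}]=e^{-\sigma z_{t+1}},$$
and so $\mathbb Ee^{\sigma d_t}=1$. Since $S_n-z_n=-\sum_td_t$,
$$\sigma\,\mathbb E[S_n-z_n]=\sum_{t<n}\mathbb E\big[e^{\sigma d_t}-1-\sigma d_t\big].$$

On $[0,\infty)$, the function $\psi(y)=e^{-y}-1+y$ is convex, increasing, and at least $\min\{y,y^2\}/3$. Moreover, $e^y-1-y\ge\psi(|y|)$ for all real $y$. By Jensen's inequality and Lemma 3, the last sum is at least $n\psi(\sigma/4)$. Thus (6) gives
$$\Gamma_K\ge c\,\beta n\min\{1/M,\ \Lambda/M^2\}.\tag{7}$$

*Step 4: Choose the parameters.* Note that $\Lambda\ge L/2$. For Theorem 3(a), take $n=1$ and $\beta=1/2$. The dynamics are then deterministic, there are $2K+1$ initial states, and $M=2K$.

For Theorem 2, take $n=\lceil H+\log(2K)\rceil$. At most $n/2^j$ times $t<n$ have $v(t)=j$. The assumption on $K$ therefore gives
$$M\le2K+Cn\log^3(2n)=O(K).$$
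For an absolute constant $C_1\ge1$, we also have
$$\mathcal H(\mathcal M)\le\log2+\beta\Big(\log(2K)+n\sum_{j\ge0}2^{-j}\log\omega_j\Big)\le\log2+C_1\beta n.$$
Set $\beta=H/(4C_1n)$. Then $\mathcal H(\mathcal M)\le H$, and (7) proves the theorem. ∎

## Appendix D: Proof of Theorem 3(b)

We first describe a sequence of claims about a hidden integer and realize it as a deterministic MDP. The risk constraint makes overstatement rare, and each understatement loses return. A coupling then shows that a $K$-state controller must understate often.

*Step 1: Define the claims.* Let $n$ be the least power of two with $n\ge H+\log(16K)$, and let $M$ be the power of two in $[8K,16K)$. For $j\ge-1$, set $\Omega_j=2^{(j+1)(j+4)}$. Thus $\Omega_{-1}=1$ and $\Omega_j/\Omega_{j-1}=2^{2j+4}$. Since $\log(n\Omega_{v(t)})=O(\log^2n)$, the assumption on $K$, with $C$ large enough, ensures
$$n\,\Omega_{v(t)}\le M\qquad(1\le t<n).\tag{8}$$

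Let $i_0$ be uniform on $\{0,\dots,M-1\}$. For $1\le t<n$, let $\xi_t$ be uniform on $\{0,\dots,\Omega_{v(t)}-1\}$. These variables are independent.

At stage $t\in\{0,\dots,n-1\}$, the agent makes a claim $u_t\in\{0,\dots,M-1\}$, with deficit $d_t=i_t-u_t$. The next integer overwrites the low digits of the claim:
$$i_{t+1}=\Omega_{v(t+1)}\big\lfloor u_t/\Omega_{v(t+1)}\big\rfloor+\xi_{t+1}\quad(t<n-1),\qquad i_n=0.$$
The *truthful* policy claims $u_t=i_t$. Denote its integers by $i^*_t$. For $t<n$, the integer $i_t^*$ is uniform on $\{0,\dots,M-1\}$ and independent of $(\xi_{t+1},\dots,\xi_{n-1})$.

*Step 2: Construct the states and rewards.* Let $\gamma=1-1/(4n)$, so that $\gamma^{3n+1}\ge1/4$. The initial state is $(i_0,\xi_1,\dots,\xi_{n-1})$. At time $3t+1$, the process is at the decision state
$$X_t=(t,\xi_{t+1},\dots,\xi_{n-1}).$$
The claim $u_t$ leads through two intermediate states, labeled by $(X_t,u_t)$, to $X_{t+1}$. After the last stage, it leads instead to an absorbing state labeled by $u_{n-1}$. Actions elsewhere have no effect. All transitions are deterministic.

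For $t<n-1$, the reward for claim $u_t$ at $X_t$ is
$$\frac{\Omega_{v(t+1)}+u_t-i_{t+1}}{32M(1-\gamma)\gamma^{3t+1}}.$$
The absorbing state has reward $u_{n-1}/(32M\gamma^{3n+1})$, and all other rewards vanish. By (8), the rewards lie in $[0,1]$. Summing them gives
$$J(\text{truthful})-J(\pi)=\frac1{32M}\,\mathbb E\sum_{t<n}d_t.\tag{9}$$

*Step 3: Construct the risk.* Let $\kappa=1/(64nM)$, $g_t=(2M)^t$, and $0<\alpha\le\kappa^{g_n}/5$. Define the following functions of $(X_t,u_t)$:
$$a_t=\alpha\kappa^{-g_t(1+u_t)},\qquad b_t=\kappa^{g_{t+1}(1+i_{t+1})-g_t(1+u_t)},$$
$$y_t=1-a_t-\gamma(1+\gamma+\gamma^2)b_t.$$
Since $0<a_t,b_t\le1/5$, we have $b_t\le y_t\le1$. Assign the survival factor $1-s$ as follows:

- $\kappa^{1+i_0}$ at the initial state;
- $1$ at decision states;
- $y_t$ and then $b_t/y_t$ at the two intermediate states of stage $t$;
- $(1+\gamma)/(1+\gamma+\gamma^2)$ at absorbing states.

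Let $W_t=w_{3t+1}$, so that $W_{t+1}=W_tb_t$. Stage $t$ contributes to the sum in (1) the amount
$$\gamma^{3t+1}W_t(1+\gamma y_t+\gamma^2b_t)=(1+\gamma)\big(\gamma^{3t+1}W_t-\gamma^{3t+4}W_{t+1}\big)-\gamma^{3t+2}W_ta_t.$$
The absorbing state contributes $(1+\gamma)\gamma^{3n+1}W_n$, so the first terms telescope. By induction,
$$W_t=\kappa^{\,g_t(1+i_t)+\sum_{l<t}g_ld_l}.$$
Hence, for a constant $\mathcal R_0$ that depends on neither $\pi$ nor $\alpha$,
$$\mathcal R(\pi)=\mathcal R_0+\alpha(1-\gamma)\,\mathbb E\sum_{t<n}\gamma^{3t+2}\kappa^{\sum_{l\le t}g_ld_l}.\tag{10}$$

Always claiming $0$ has strictly lower risk than the truthful policy. Thus $\mathcal R(\text{truthful})-\mathcal R^\star$ is a positive multiple of $\alpha$. For every sufficiently small $\epsilon_{\rm risk}$, we can choose $\alpha$ so that this difference equals $\epsilon_{\rm risk}$.

Fix a $K$-state controller in the risk region, and let $B$ be the event that some $d_t$ is negative. If $d_t<0$, then
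$$\sum_{l\le t}g_ld_l\le-g_t+(M-1)\sum_{l<t}g_l\le-1.$$
Comparing (10) with its truthful value gives $\Pr(B)/(4\kappa)\le n$, that is,
$$\Pr(B)\le1/(16M).\tag{11}$$

*Step 4: Show that small deficits are erased.* Work outside $B$, so that all deficits are nonnegative, and let $D=\sum_td_t$.

Call $t$ *crowded* if the deficits in some block of $t$ sum to more than the length of that block. By (4), $t$ then lies in a dyadic interval whose deficits sum to more than half its length. The maximal such intervals in $[0,n)$ are disjoint. Hence at most $2D$ times are crowded.

Call $t$ *unlucky* if some block $[t',t'')$ of $t$, of length $2^j$, satisfies
$$\lfloor i^*_{t'}/\Omega_{j-1}\rfloor\bmod2^{2j+4}<2^j.$$
The blocks of $t$ have distinct lengths, and each $i^*_{t'}$ is uniform. The unconditional probability that $t$ is unlucky is therefore at most $\sum_j2^{-j-4}=1/8$.

We claim that $i_t=i_t^*$ if $t$ is neither crowded nor unlucky. Proceed through its blocks, starting from $i_0=i_0^*$. Suppose $i_{t'}=i^*_{t'}$ at the start of a block $[t',t'')$ of length $2^j$, and let $Q=\lfloor i_{t'}/\Omega_{j-1}\rfloor$. By (4), the overwrites strictly inside the block preserve the quotient by $\Omega_{j-1}$. A claim with deficit $d_l$ lowers this quotient by at most $d_l$. Thus
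$$Q-2^j\le\lfloor u_{t''-1}/\Omega_{j-1}\rfloor\le Q=\lfloor i^*_{t''-1}/\Omega_{j-1}\rfloor.$$
Because $Q\bmod2^{2j+4}\ge2^j$, the integers $u_{t''-1}$ and $i^*_{t''-1}$ have the same quotient by $\Omega_j$. Since $v(t'')=j$, the next overwrite gives $i_{t''}=i^*_{t''}$. This proves the claim.

*Step 5: Use the memory bound.* Let $\pi_t(\cdot\mid X_t,m)$ be the law of the claim in memory state $m$. Since $i_t^*$ is uniform and independent of $X_t$,
$$\Pr(u_t=i_t^*)\le\sum_{m=1}^K\mathbb E\,\pi_t(i_t^*\mid X_t,m)=\frac KM\le\frac18.$$

Outside $B$, every time $t$ has $d_t\ge1$, is crowded, is unlucky, or has $u_t=i_t^*$. The first two cases account for at most $3D$ times. By (11),
$$3\,\mathbb E[D\mathbf 1_{B^c}]\ge n\Big(1-\frac1{16}-\frac18-\frac18\Big)=\frac{11n}{16}.$$
We always have $D\ge-nM$, so (11) also gives $\mathbb E[D\mathbf 1_B]\ge-n/16$. Hence $\mathbb ED\ge n/6$, and (9) yields $\Gamma_K\ge n/(192M)$.

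*Step 6: Adjust the entropy.* Enter the construction with probability $\beta$, and otherwise start at a safe absorbing state without reward. This multiplies all differences of return and of risk by $\beta$. Choose $\alpha$ again so that the truthful policy meets the tolerance exactly. For an absolute constant $C_2\ge1$,
$$\operatorname{Ent}(\rho_0)\le\log2+\beta\Big(\log M+n\sum_{j\ge0}2^{-j}\log\Omega_j\Big)\le\log2+C_2\beta n.$$
With $\beta=H/(4C_2n)$, the entropy is at most $H$, and
$$\Gamma_K\ge\frac{\beta n}{192M}\ge\frac{cH}K.\qquad∎$$
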